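\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}
\def\herd{\mathrm{herd}}
\def\perm{\mathrm{perm}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{\bf Optimal immunity control on a planar lattice of large towns: two lockdowns beat the herd immunity threshold when initial cases are rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the classical SIR model, no temporary social distancing can leave more than a proportion $1/\cR_0$ of the population uninfected, and the best policy is a single lockdown. We show that both facts fail in the plane. We consider the stochastic SIR epidemic on the lattice $\ZZ^2$ of towns with $N$ identical inhabitants, who meet people from their own and adjacent towns. Initial cases occur independently with probability $I_0$. The control is the same everywhere, is chosen in advance, and stops in finite time. We determine the best reachable final size in the limit $I_0\to0$ followed by $N\to\infty$: it is that of a \emph{permanent} lockdown. In particular, if distancing can bring the reproduction number down to one, the optimal proportion ever infected tends to $0$ instead of $1-1/\cR_0$. The optimum is approached by two lockdowns, separated by a comparatively brief reopening at the time when the local outbreaks merge into an unbounded region. This reopening leaves a thin network of immune firebreaks, which also contains sufficiently rare later reintroductions. In the same regime, one lockdown of constant level cannot bring the final size close to zero, and the minimal time needed to do so is of order $I_0^{-1/2}$ for fixed large $N$.
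\end{abstract}

\section{Introduction}

Much of the theory of optimal social distancing concerns the system
\begin{equation}\label{SIR}
\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\nu I,\qquad S(0)=1-I_0,\quad I(0)=I_0 .
\end{equation}
Here $S$ and $I$ are the susceptible and infected proportions, $\beta$ and $\nu$ are the transmission and recovery rates, and we assume throughout that $\cR_0:=\beta/\nu>1$. An intervention of maximal strength $\alpha\in[0,1)$ and duration $T$ is a control in
\[
\cU_{\alpha,T}:=\{u:[0,+\infty)\to[\alpha,1]\ \text{measurable},\ u(t)=1\text{ for }t>T\}.
\]
Some infected individuals are always left at time $T$, and they restart the epidemic if $S(T)$ exceeds the \emph{herd immunity} threshold $S_\herd:=1/\cR_0$. The final susceptible proportion $S_\infty(u)$ is therefore at most $S_\herd$.

Bliman, Duprez, Privat and Vauchelet \cite{BDPV} asked how large $S_\infty(u)$ can be made. They proved that the optimal control in $\cU_{\alpha,T}$ is a single lockdown, and they identified the reachable levels. Let $S_\perm(\alpha)$ be the smallest root of
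\[
s=e^{-\alpha\cR_0(1-s)} .
\]
This is the proportion spared by the permanent lockdown $u\equiv\alpha$ when $I_0\to0$, and it equals $1$ if $\alpha\cR_0\leq1$. For system \eqref{SIR}, it follows from \cite[Proposition~1]{BDPV} that
\begin{equation}\label{eq:old}
\lim_{I_0\to0}\ \sup_{T>0}\ \sup_{u\in\cU_{\alpha,T}}S_\infty(u)=\min\{S_\herd,S_\perm(\alpha)\}.
\end{equation}

The optimality of one lockdown was obtained in parallel in \cite{Ket}. It was also proved under constraints on the duration \cite{FIL,BD} or on the total effort \cite{BL,B26}, where the bound $S_\herd$ persists. Two lockdowns may be preferable if the transmission rate changes in time \cite{B26}. Britton and Leskel\"a \cite[Section~4]{BL} expect no major qualitative change from refinements such as latency, types of individuals or households.

The threshold itself is known to depend on the structure of the population. Differences in activity make natural immunity more efficient \cite{BBT}, a mechanism which is absent from our model. Spatial structure has mostly been found to act in the opposite direction: in the simulations of \cite{Hir}, natural immunity is spatially localized and is often less protective than random immunization. See \cite{BOK} for its interplay with interventions. For a discrete-time lattice of large villages without control, the final size exceeds the classical threshold \cite{ZZ}.

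The present article solves the reachability problem of \cite{BDPV}, asymptotically, for the stochastic version of \eqref{SIR} on a planar lattice of large towns. \emph{The term $S_\herd$ then disappears from \eqref{eq:old}.}

The mechanism is as follows. Under a lockdown that leaves the reproduction number slightly above one, rare initial cases start slow waves, which infect few people in each town. If the lockdown is lifted briefly, only the towns lying near a wave front at that time undergo a full epidemic. These towns form thin lines that the disease cannot cross again. In the plane there is a critical time at which such lines enclose almost everybody, namely the percolation time of the swept region. A second lockdown then lets the waves die out inside most enclosures.

That removed individuals can act as firewalls on a planar lattice is an old observation \cite{WSS}. It is not sufficient here. Our contact graph is not planar, and a slow wave leaves most inhabitants of each town susceptible, so that the walls have to be created by the control. The representation of an epidemic by a directed percolation model is classical \cite{Kuu}. Lemmas~\ref{le:local} and~\ref{le:shape} below are variants of known connection estimates and shape theorems for uncontrolled epidemics \cite{CD,Zha,ACS}. We prove them in the form we need, by the usual renormalization, sprinkling and subadditivity methods.

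All results are stated in Section~\ref{se2} and proved in Section~\ref{se3}. Section~\ref{se4} evaluates the limits for the parameters used in \cite{BDPV}.

\section{Main results}\label{se2}

The population is $V=\ZZ^2\times\{1,\dots,N\}$, and $x_v\in\ZZ^2$ is the town of the individual $v$. We write $|\cdot|$ for the supremum norm. The distance between two individuals is the distance between their towns, and two distinct individuals at distance at most $1$ are \emph{neighbours}. The dynamics is the following.
\begin{itemize}
\item At time $0$, individuals are infected independently with probability $I_0\in(0,1)$. They are called \emph{seeds}. All the others are susceptible.
\item An infected individual infects each susceptible neighbour at rate $u(t)\beta/(9N)$, and recovers with permanent immunity at rate $\nu$.
\end{itemize}
The mean-field equations of this process are exactly \eqref{SIR}, in every town. Fix an inhabitant $o$ of the town $0$. From now on,
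\[
S_\infty(u):=\PP(o\text{ is never infected}).
\]
By the ergodic theorem, this is also the almost sure density of the individuals who are never infected. We study the optimal values
\begin{equation}\tag{$\mathcal P_{\alpha,T}$}
\boxed{S^*_{\infty,\alpha,T}:=\sup_{u\in\cU_{\alpha,T}}S_\infty(u)}
\end{equation}
and $S^*_{\infty,\alpha}:=\sup_{T>0}S^*_{\infty,\alpha,T}$. They depend on $N$ and $I_0$.

\subsection{An upper bound: the permanent lockdown}

\begin{proposition}\label{prop}
Let $\alpha\in[0,1]$, and let $S_\infty(\alpha)$ correspond to the control $u\equiv\alpha$.
\begin{enumerate}
\item[(i)] The limit $S^N_\perm(\alpha):=\lim_{I_0\to0}S_\infty(\alpha)$ exists. For every $I_0$ and every control $u\geq\alpha$, one has $S_\infty(u)\leq S_\infty(\alpha)\leq S^N_\perm(\alpha)$.
\item[(ii)] $S^N_\perm(\alpha)\to S_\perm(\alpha)$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{Optimal immunity control by two lockdowns}

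The typical distance between seeds is $\ell:=(NI_0)^{-1/2}$. Given $0<h<t_c$ and $\Theta>t_c+h$, set
\[
t_1=(t_c-h)\ell,\qquad t_2=(t_c+h)\ell,\qquad T=\Theta\ell,
\]
and consider the control
\begin{equation}\label{eq:u}
u_h=a\ \text{ on }[0,t_1)\cup(t_2,T],\qquad u_h=1\ \text{ on }[t_1,t_2]\cup(T,+\infty).
\end{equation}
It belongs to $\cU_{\alpha,T}$ whenever $\alpha\leq a\leq 1$.

\begin{theorem}\label{th1}
Let $a\in(1/\cR_0,1)$, and let $N$ be large enough, depending on $a,\beta,\nu$. There exist $t_c,C>0$ such that, for every $h\in(0,t_c)$, one can choose $\Theta$ and $C'$ for which the following holds for all sufficiently small $I_0$.
\begin{enumerate}
\item[(i)] $S_\infty(u_h)\geq S^N_\perm(a)-Ch$.
\item[(ii)] Suppose in addition that some individuals are infected from outside after time $T$, in any manner such that this happens to each individual with probability at most $I_1$. Then $o$ escapes infection with probability at least $S^N_\perm(a)-Ch-C'I_1/I_0$.
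\end{enumerate}
\end{theorem}

The constant $t_c$ is the critical radius of a Poisson Boolean model, see Lemma~\ref{le:bool}. Statement (ii) shows that the population is really protected: reintroductions of vanishing density cause outbreaks of vanishing density, although all restrictions have been lifted.

Combining Theorem~\ref{th1} with Proposition~\ref{prop} gives the planar counterpart of \eqref{eq:old}.

\begin{theorem}\label{th2}
For every $\alpha\in[0,1)$,
\[
\lim_{N\to\infty}\ \limsup_{I_0\to0}\ \big|S^*_{\infty,\alpha}-S_\perm(\alpha)\big|=0 .
\]
In particular, if $\alpha\cR_0\leq1$, the optimal proportion ever infected tends to zero in this limit. If $\alpha\cR_0>1$, one has moreover $\lim_{I_0\to0}S^*_{\infty,\alpha}=S^N_\perm(\alpha)$ for each sufficiently large $N$.
\end{theorem}

\subsection{Single lockdowns and the minimal time problem}

\begin{theorem}\label{th3}
There exists $c_*>0$, depending only on $\beta$ and $\nu$, with the following property. For each sufficiently large $N$, there are $c_N,\bar I>0$ such that, for all $I_0\leq\bar I$, one has $S_\infty(u)\leq1-c_*$ in each of the following cases:
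\begin{enumerate}
\item[(i)] $u=b$ on $[T_0,T]$ and $u=1$ elsewhere, for any $b\in[0,1]$ and $0\leq T_0\leq T<\infty$;
\item[(ii)] $u\in\cU_{0,T}$ with $T\leq c_N\ell$.
\end{enumerate}
\end{theorem}

Let $\alpha\cR_0\leq1$ and $0<\eps<c_*$, and fix $N$ large enough, depending on $\eps$. By Proposition~\ref{prop} and Theorems~\ref{th1} and~\ref{th3}, when $I_0$ is small, the least number of constant-level lockdowns which achieves $S_\infty\geq1-\eps$ is exactly two. Moreover, the minimal time
\[
T^*_\eps:=\inf\{T>0:\ S^*_{\infty,\alpha,T}\geq1-\eps\}
\]
lies between two positive multiples of $I_0^{-1/2}$.

\begin{remark}
The order of the limits matters: seeds must be many towns apart. The results are asymptotic, and we do not claim that \eqref{eq:u} is exactly optimal for given $N$ and $I_0$. The proof uses both the dimension two and the absence of long-range contacts.
\end{remark}

\section{Proofs of the main results}\label{se3}

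\subsection{Preliminary results}

We write $\Lambda_r(x)=\{v\in V:|x_v-x|\leq r\}$ and $\Lambda_r=\Lambda_r(0)$. The abbreviation w.h.p.\ means ``with probability tending to one'' in the limit under consideration.

\paragraph{Construction of the process.}
Each individual $v$ receives an infectious period $L_v$, exponential of rate $\nu$. For each neighbour $w$, it also receives a Poisson process of intensity $\beta/(9N)$ on $(0,\infty)\times(0,1)$. These are the \emph{data} of $v$. All these objects are independent, and independent of the seeds. A point $(s,m)$ with $s<L_v$ is a \emph{contact} from $v$ to $w$, with age $s$ and mark $m$.

Let $t_u(v)\in[0,\infty]$ be the infection time of $v$. The contact takes place at time $t_u(v)+s$. It is \emph{effective} if $m\leq u(t_u(v)+s)$, and it then infects $w$ if $w$ is still susceptible.

For $b\in[0,1]$, the directed graph $G_b$ has an arc $v\to w$ if there is a contact from $v$ to $w$ with mark at most $b$. The \emph{duration} of the arc is the least age of such a contact. Paths are directed and self-avoiding, and $d_b(v,w)$ is the infimum of the total durations of the $G_b$-paths from $v$ to $w$. Each individual has fewer than $9N$ neighbours, so
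\begin{equation}\label{eq:count}
\EE\,\#\{G_1\text{-paths ending at }v,\text{ with }n\text{ arcs and duration}\leq t\}\leq\frac{(\beta t)^n}{n!},
\end{equation}
and likewise for paths starting at $v$. Only finitely many individuals can thus influence $v$ before a given time. The process is therefore well defined, and each infected individual ends a finite \emph{chain} of infections starting from a seed. We shall use two obvious facts.
\begin{itemize}
\item[(F1)] If $v\to w$ is an arc of $G_b$ with duration $s$, and $u(t_u(v)+s)\geq b$, then $t_u(w)\leq t_u(v)+s$.
\item[(F2)] If $v$ infects $w$ at a time when $u\leq b$, then $v\to w$ is an arc of $G_b$ with duration at most $t_u(w)-t_u(v)$.
\end{itemize}

The \emph{in-cluster} of $w$ is $\cI_b(w)=\{v:d_b(v,w)<\infty\}$, and out-clusters are defined symmetrically. Let $z_k(b)$ be the probability that a Galton--Watson tree with Poisson$(b\cR_0)$ offspring has at least $k$ vertices, so that $z_k(b)\downarrow1-S_\perm(b)$ as $k\to\infty$.

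Explore $\cI_b(w)$ backwards until $k$ members are found. An individual which has failed at most $k$ tests for an arc has a conditionally exponential period of rate $\nu+O(k/N)$. It therefore passes the next test with probability $(1+o(1))b\cR_0/(9N)$. The same holds for two explorations run one after the other. Poisson approximation and Chebyshev's inequality give
\begin{equation}\label{eq:GW}
\frac1N\#\{w:\ x_w=0,\ \#\cI_b(w)\geq k\}\longrightarrow z_k(b)\quad\text{in probability as }N\to\infty .
\end{equation}
The left-hand side depends only on the data in $\Lambda_k$.

\paragraph{Results from the literature.} Connectivity in $\ZZ^2$ refers to the four nearest neighbours, unless otherwise stated.
\begin{itemize}
\item[(R1)] A $\{0,1\}$-valued field on $\ZZ^2$ with a given finite range of dependence, and with marginals at least $p$, dominates an independent field whose parameter tends to $1$ as $p\to1$ \cite{LSS}. For an independent field with parameter close to $1$, the Peierls argument \cite{Gri} shows that the origin is in an infinite cluster with probability close to $1$. It also shows that the following events have probability at most $Ce^{-cn}$: a given square of side $n$ meets no infinite cluster; a given $3n\times n$ rectangle is not crossed lengthwise.
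\item[(R2)] Consider a directed graph on $n$ vertices of finitely many types, whose proportions tend to $q_i>0$, with independent arcs of probabilities $p_{ij}/n$. If the matrix $(p_{ij}q_j)$ is irreducible with spectral radius larger than $1$, then for some $c>0$ there is w.h.p.\ a strongly connected component of size at least $cn$ \cite[Theorem~1]{BGJ}.
\item[(R3)] Let a site percolation on $\ZZ^2$ be positively associated, invariant under the axis reflections, and invariant and ergodic under each coordinate translation. If occupied sites percolate, then almost surely all vacant clusters are finite, even when diagonal steps are allowed \cite{GKR}.
\end{itemize}

The first lemma builds a skeleton along which the disease can travel. We partition $\ZZ^2$ into \emph{blocks} of $K\times K$ towns. Given $W\subset V$ and $\delta>0$, a block is \emph{full} if each of its towns contains at least $(1-\delta)N$ members of $W$.

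\begin{lemma}\label{le:core}
Let $b\in(1/\cR_0,1]$. There exist $K$ and $\delta,c_0>0$, independent of $N$, such that for each deterministic $W$ one can attach to every full block $Q$ a set $C(Q)\subset W$ of its inhabitants, called its core, with the following properties.
\begin{enumerate}
\item[(i)] If $C(Q)$ is not empty, it induces a strongly connected subgraph of $G_b$, it has at least $c_0N$ members in each town of $Q$, and these satisfy $L_v\geq\delta$.
\item[(ii)] $C(Q)$ is determined by variables $Y_v$ attached to the inhabitants of $Q$. Here $Y_v$ takes finitely many values and determines the arcs of $G_b$ leaving $v$. It is a function, defined in the same way for all $v$, of $L_v$ and of the contacts from $v$ with marks at most $b$.
\item[(iii)] Call $Q$ \emph{good} if it and the four adjacent blocks are full, and $G_b$ has arcs in both directions between $C(Q)$ and each of the four adjacent cores. If these five blocks are full, then $Q$ is good w.h.p.\ as $N\to\infty$, uniformly in $W$.
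\end{enumerate}
\end{lemma}

\begin{proof}
Take $b_0\in(1/\cR_0,b)$ and set $\bar L_v=\delta\lfloor\min(L_v,1/\delta)/\delta\rfloor$. Since $\EE\bar L_v\to1/\nu$ as $\delta\to0$, we may choose $\delta$ and $K$ such that
\begin{equation}\label{eq:super}
b_0\beta\,(1-\delta)\,\EE[\bar L_v]\,\Big(1-\frac2{3K}\Big)^2>1 .
\end{equation}
In each town of $Q$, select $\lceil(1-\delta)N\rceil$ members of $W$ and retain those with $\bar L_v>0$. Give them the type $(x_v,\bar L_v)$. Conditionally on the periods, the arcs of $G_{b_0}$ between neighbours are independent, with probabilities at least $1-\exp(-b_0\beta\bar L_v/(9N))$. The corresponding limiting mean matrix is irreducible. It is the tensor product of a rank one matrix of trace $b_0\beta(1-\delta)\EE\bar L_v$ with $(\frac19\mathbf 1_{|x-y|\leq1})_{x,y\in Q}$. Testing the latter on a constant vector shows that the spectral radius is at least the left-hand side of \eqref{eq:super}. Apply (R2) with slightly smaller arc probabilities. The largest strongly connected component $A_0$ of $G_{b_0}$ on the retained individuals then has w.h.p.\ at least $cN$ members in some town, for some $c>0$.

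Split $(b_0,b]$ into equal intervals $J_1,\dots,J_{K+1}$. For $j\leq K$, form $A_j$ by adding to $A_{j-1}$ the retained individuals that have a contact to and a contact from $A_{j-1}$, both with marks in $J_j$. Suppose that $A_{j-1}$ has at least $c'N$ members in some town. Given the periods and the earlier rounds, the other retained individuals within distance $1$ of that town then join $A_j$ independently, with a probability bounded below uniformly in $N$. By induction, there is $c_0>0$ such that w.h.p.\ $A_K$ has at least $c_0N$ members in every town of $Q$. Set $C(Q)=A_K$ in this case, and $C(Q)=\emptyset$ otherwise.

Given two adjacent non-empty cores, the contacts with marks in $J_{K+1}$ link them in both directions with probability $1-O(e^{-cN})$. Finally, let $Y_v$ consist of $\bar L_v$ and of the sets of neighbours contacted by $v$ with marks in $(0,b_0],J_1,\dots,J_{K+1}$.
\end{proof}

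For an integer $r\geq1$, call $v$ a \emph{$(b,r)$-source} if some $G_b$-path goes from $v$ to an individual at distance $r$, and a \emph{$(b,r)$-sink} if some $G_b$-path comes to $v$ from distance $r$. A \emph{$b$-hub} is an individual which is both, for every $r$. Let $E^b_r(x)$ be the event that
\begin{itemize}
\item[(E1)] $\Lambda_r(x)$ contains a $b$-hub;
\item[(E2)] from every $(b,r)$-source in $\Lambda_{2r}(x)$ to every $(b,r)$-sink in $\Lambda_{2r}(x)$, there is a $G_b$-path contained in $\Lambda_{5r}(x)$;
\item[(E3)] $L_v\leq r$ for all $v\in\Lambda_{5r}(x)$.
\end{itemize}
On this event, the sum of all periods in $\Lambda_{5r}(x)$ is at most $\Delta_r:=121Nr^3$. This also bounds the duration of the paths in (E2). Moreover, every $(b,r)$-source in $\Lambda_{2r}(x)$ reaches a hub, and so has an infinite out-cluster.

\begin{lemma}\label{le:local}
Let $b\in(1/\cR_0,1]$. There exist $N_0(b)$ and $c_1(b)>0$ such that, for $N\geq N_0(b)$,
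\[
\PP(o\text{ is a $b$-hub})\geq c_1(b),\qquad \PP(E^b_r(x))\geq1-Ce^{-c\sqrt r},
\]
where $C,c>0$ may depend on $N$ but not on $r$ or $x$.
\end{lemma}

\begin{proof}
Take $b'\in(1/\cR_0,b)$ and apply Lemma~\ref{le:core} at level $b'$ with $W=V$. Good blocks have a fixed range of dependence, so (R1) applies when $N$ is large. If a block lies in an infinite good cluster, all members of its core are $b$-hubs. The inhabitants of a town are exchangeable, so the first bound holds with $c_1=c_0/2$. For the same reason, (E1) fails with a probability exponentially small in $r$. So does (E3), by a union bound.

It remains to treat (E2), for $x=0$ and $r$ large. Let $n=\lfloor\sqrt r\rfloor$ and group the blocks into squares of $n\times n$ blocks. Consider all the horizontal and vertical rectangles made of three consecutive squares and lying in $\Lambda_{5r}$. With probability at least $1-Ce^{-c\sqrt r}$, each is crossed lengthwise by good blocks. Assume this, and let $\Gamma$ be the union of the crossings. It is connected, and it contains a circuit around each square meeting $\Lambda_{3r}$, inside the eight surrounding squares. A path of individuals cannot jump over such a circuit. Hence any path in $\Lambda_{3r}$ whose ends are at distance $r$ contains at least $c\sqrt r$ inhabitants of $\Gamma$.

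Let $\cK$ be the union of the cores of the blocks of $\Gamma$. It is strongly connected in $G_{b'}$, it meets every town of $\Gamma$, and it is determined by $Y=(Y_v)_{v\in V}$.

There is $p_0=p_0(N)>0$ such that, given $Y$ and the status in $G_b$ of all other arcs, any arc $v\to w$ between neighbours belongs to $G_b$ with probability at least $p_0$. Indeed, different individuals have independent data, and the pair formed by $Y_v$ and the set of arcs of $G_b$ leaving $v$ takes finitely many values. If a value has positive probability, so has the value obtained by adding the arc $v\to w$, because a contact with mark in $(b',b]$ does not change $Y_v$.

Let $v\in\Lambda_{2r}\setminus\cK$. Condition on $Y$ and on the arcs of $G_b$ with no end in $\cK$. This determines the set $O$ of individuals reachable from $v$ inside $\Lambda_{3r}\setminus\cK$. Suppose that $v$ is a $(b,r)$-source which does not reach $\cK$ inside $\Lambda_{5r}$. Then $O$ contains $c\sqrt r$ inhabitants of $\Gamma$, and none of them has an arc to a member of $\cK$ in its own town. This has conditional probability at most $(1-p_0)^{c\sqrt r}$. The same argument, with arcs followed backwards, applies to sinks. A union bound over $\Lambda_{2r}$ and the strong connectivity of $\cK$ give (E2).
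\end{proof}

From now on $r=\lceil\ell^{1/4}\rceil$, so that $\Delta_r=o(\ell)$ when $N$ is fixed and $\ell\to\infty$.

\begin{lemma}\label{le:shape}
Let $b\in(1/\cR_0,1]$ and $N\geq N_0(b)$. There is a norm $\mu_b$ on $\RR^2$, invariant under the symmetries of the square, such that for all $M,\eta>0$ the following holds w.h.p.\ as $\ell\to\infty$. The event $E^b_r(x)$ occurs for all $|x|\leq M\ell$, and for all $v,w\in\Lambda_{M\ell}$,
\begin{align}
d_b(v,w)&\geq\mu_b(x_w-x_v)-\eta\ell,\label{eq:low}\\
d_b(v,w)&\leq\mu_b(x_w-x_v)+\eta\ell\quad\text{if $v$ is a $(b,r)$-source and $w$ a $(b,r)$-sink.}\label{eq:up}
\end{align}
With $\kappa_b:=\mu_b((1,0))$, one has $\kappa_b|\xi|\leq\mu_b(\xi)\leq2\kappa_b|\xi|$.
\end{lemma}

\begin{proof}
The assertion on $E^b_r(x)$ follows from Lemma~\ref{le:local} and a union bound. Let $H(x)$ be the $b$-hub nearest to $x$, ties being broken in favour of the largest period. Set $X(x,y)=d_b(H(x),H(y))$. This function satisfies the triangle inequality, and its law has all the symmetries of the lattice. If $|x-y|\leq1$ and $j\geq2$, then $X(x,y)\leq\Delta_j$ on $E^b_j(x)$. Lemma~\ref{le:local} and Minkowski's inequality therefore yield
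\begin{equation}\label{eq:mom}
\|X(x,y)\|_{L^5}\leq C|x-y|\qquad\text{for all }x,y\in\ZZ^2 .
\end{equation}
By the subadditive ergodic theorem \cite{Kin}, $X(0,nx)/n$ converges in $L^1$ to a constant $\mu_b(x)$. The function $\mu_b$ is subadditive, homogeneous, symmetric and Lipschitz, so it extends to a seminorm on $\RR^2$. Symmetry and convexity give the bounds in terms of $\kappa_b$. By \eqref{eq:count}, w.h.p.\ every path with $n$ arcs starting in $\Lambda_n$ has duration at least $n/(e^2\beta)$. Hence $\kappa_b>0$.

Extend $X$ to $\RR^2\times\RR^2$ by multilinear interpolation. By stationarity and \eqref{eq:mom}, $X(\ell\xi,\ell\xi')/\ell\to\mu_b(\xi'-\xi)$ in probability for each $(\xi,\xi')$. By the triangle inequality and \eqref{eq:mom}, these rescaled fields are uniformly Lipschitz as maps from $\RR^4$ to $L^5$. As $5>4$, the Kolmogorov--Chentsov criterion gives tightness. The convergence in probability is thus uniform on compact sets.

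If $v$ is a source and $w$ a sink, (E1)--(E3) give $d_b(v,w)\leq X(x_v,x_w)+2\Delta_r$, which proves \eqref{eq:up}. Inequality \eqref{eq:low} is trivial if $|x_v-x_w|\leq2r$. Otherwise, take a $G_b$-path from $v$ to $w$. Let $v'$ be its first member at distance $r$ from $v$, and $w'$ its last member at distance $r$ from $w$. Then $v'$ is a sink, $w'$ is a source, and $v'$ precedes $w'$. So $X(x_{v'},x_{w'})$ is at most $2\Delta_r$ plus the duration of the path. This proves \eqref{eq:low}.
\end{proof}

The last lemma contains the planar geometry behind Theorem~\ref{th1}. Let $\mu$ be a norm with the symmetries of the square, $\Pi$ a homogeneous Poisson process in $\RR^2$, and
\[
D(\xi)=\min_{y\in\Pi}\mu(\xi-y).
\]
Let $t_c$ be the infimum of those $t$ for which $\{D\leq t\}$ has an unbounded component with positive probability. Comparison with the Boolean model of discs \cite{MR} shows that $0<t_c<\infty$.

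\begin{lemma}\label{le:bool}
Let $h>0$. Almost surely there exists $M$ such that every continuous curve from $0$ to $\{|\xi|=M\}$ meets $\{|D-t_c|\leq h\}$.
\end{lemma}

\begin{proof}
A curve avoiding this set stays either in $\{D<t_c-h\}$ or in $\{D>t_c+h\}$. In the first case it stays in the component of $0$ in $\{D\leq t_c-h\}$, which is almost surely bounded.

For the second case, choose $\sigma>0$ such that $\mu\leq h/4$ on $[-\sigma,\sigma]^2$. Declare $x\in\ZZ^2$ occupied if $D(\sigma x)\leq t_c+h/2$. This field is stationary, symmetric and finitely dependent. It is positively associated by the Harris inequality for Poisson processes \cite{MR}. The corners of the grid squares met by an unbounded component of $\{D\leq t_c+h/4\}$ form an infinite connected occupied set. By (R3), all vacant clusters are therefore finite. Now the corners of the grid squares met by a curve starting from $0$ inside $\{D>t_c+h\}$ all belong to the vacant cluster of $0$. Such curves thus stay in a bounded set.
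\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

By (F1), if $u\geq\alpha$, then $o$ is infected as soon as $\cI_\alpha(o)$ contains a seed. By (F2), the converse holds when $u\equiv\alpha$. Hence
\[
S_\infty(u)\leq S_\infty(\alpha)=\EE\big[(1-I_0)^{\#\cI_\alpha(o)}\big].
\]
As $I_0\downarrow0$, the right-hand side increases to
\begin{equation}\label{eq:perm}
S^N_\perm(\alpha)=\PP(\cI_\alpha(o)\text{ is finite}).
\end{equation}
This proves (i).

Taking expectations in \eqref{eq:GW} and letting $k\to\infty$ gives $\liminf_N S^N_\perm(\alpha)\geq S_\perm(\alpha)$. For the opposite inequality we may assume $\alpha\cR_0>1$. Take $b\in(1/\cR_0,\alpha)$ and apply Lemma~\ref{le:core} with $W=V$. By \eqref{eq:GW} and (R1), the following has probability $z_k(b)+o(1)$ as $N\to\infty$: the set $\cI_b(o)$ has at least $k$ members in $\Lambda_k$, and every block meeting $\Lambda_k$ lies in an infinite good cluster.

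Condition on the periods and on the contacts with marks at most $b$. Each of these $k$ individuals independently receives a contact with mark in $(b,\alpha]$ from the core of its block, with probability at least $p=1-\exp(-(\alpha-b)\beta\delta c_0/10)$. A single such contact makes $\cI_\alpha(o)$ infinite. Thus
\[
\liminf_{N\to\infty}\big(1-S^N_\perm(\alpha)\big)\geq z_k(b)\big(1-(1-p)^k\big).
\]
We conclude by letting $k\to\infty$ and then $b\uparrow\alpha$, since $S_\perm$ is continuous. \qed

\subsection{Proof of Theorem~\ref{th1}}

Fix $N\geq\max(N_0(a),N_0(1))$. All limits are taken as $I_0\to0$, that is, as $\ell\to\infty$. The aim is to show that, with probability at least $1-Ch$, nobody near $o$ is infected at a time when restrictions are lifted.

\paragraph{Step 1: position of the waves.}
Let $\tau(w)$ be the infimum of $d_a(v,w)$ over all seeds $v$. For $u=u_h$, facts (F1) and (F2) give
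\begin{equation}\label{eq:comp}
t_u(w)\leq\tau(w),\qquad\text{with equality if }t_u(w)<t_1 .
\end{equation}
Let $\lambda>0$ be the probability that $o$ has an infinite out-cluster in $G_a$. Let $\Pi_\ell$ consist of the points $x_v/\ell$, where $v$ is a seed with this property. By the ergodic theorem, for each rectangle $A$, the set $\ell A$ contains $(\lambda\,\mathrm{area}(A)+o(1))N\ell^2$ individuals with this property. Given the data, each is a seed independently with probability $1/(N\ell^2)$. So $\Pi_\ell$ converges in law to a Poisson process $\Pi$ of intensity $\lambda$.

Define $D$ and $t_c$ from $\Pi$ and $\mu_a$ as in Lemma~\ref{le:bool}, and define $D_\ell$ in the same way from $\Pi_\ell$. These functions are $2\kappa_a$-Lipschitz. By Skorokhod's theorem, we may enlarge the probability space so that $D_\ell-D\to0$ in probability, uniformly on compact sets. We abbreviate $D(x_w/\ell)$ to $D(w)$.

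We claim that, for all $M,\eta>0$, w.h.p.\ every $w\in\Lambda_{M\ell}$ satisfies
\begin{align}
\tau(w)&\leq\ell\,(D(w)+\eta)\quad\text{if $w$ is an $(a,r)$-sink},\label{eq:A}\\
\tau(w)&\geq\ell\,(D(w)-\eta)\quad\text{if $\Lambda_r(x_w)$ contains no seed}.\label{eq:B}
\end{align}
It suffices to prove this with $D_\ell$ in place of $D$. If $M'$ is large, then $D_\ell<\kappa_a(M'-M-1)$ on $[-M,M]^2$, with a limiting probability as close to $1$ as we wish. Work on this event and apply Lemma~\ref{le:shape} in $\Lambda_{M'\ell}$. The seed realizing $D_\ell(x_w/\ell)$ lies in $\Lambda_{M'\ell}$, so \eqref{eq:up} gives \eqref{eq:A}.

For \eqref{eq:B}, consider a $G_a$-path from a seed $v$ to $w$. Then $v$ is an $(a,r)$-source. If $v\in\Lambda_{M'\ell}$, it has an infinite out-cluster, so $x_v/\ell\in\Pi_\ell$ and we apply \eqref{eq:low}. Otherwise, we apply \eqref{eq:low} to a member of the path on the boundary of $\Lambda_{M'\ell}$. This proves the claim.

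\paragraph{Step 2: choice of the constants.}
Fix $h\in(0,t_c)$, and set $\rho=3h/\kappa_1$ and $\eta=\min(h,1)/4$. By \eqref{eq:perm}, there is $k$ such that
\begin{equation}\label{eq:k}
\PP(\cI_a(o)\subset\Lambda_k)\geq S^N_\perm(a)-h .
\end{equation}
By Lemma~\ref{le:bool}, we may choose $M\geq\rho$ and then $\Theta\geq t_c+h+1$ so that, with probability at least $1-h$,
\begin{itemize}
\item[(a)] every curve from $0$ to $\{|\xi|=M\}$ meets $\{|D-t_c|\leq h/4\}$;
\item[(b)] $D\leq\Theta-1$ on $[-M-1,M+1]^2$.
\end{itemize}
We also require that
\begin{itemize}
\item[(c)] $|D-t_c|>2h$ on $[-\rho,\rho]^2$, and $\Lambda_{2\rho\ell}$ contains no seed;
\item[(d)] $\Lambda_{(M+2)\ell}$ contains at most $\ln\ell$ seeds, and \eqref{eq:A}, \eqref{eq:B} and the conclusions of Lemma~\ref{le:shape} for $b=a$ and $b=1$ hold in this box.
\end{itemize}
Condition (d) holds w.h.p. The first part of (c) can fail only if $|D(0)-t_c|\leq2h+2\kappa_a\rho$. The variable $D(0)$ has a bounded density, since $\PP(D(0)>t)=e^{-ct^2}$ for some $c>0$. The second part of (c) fails with probability at most $16\rho^2+o(1)$. Hence the event $\Omega$ on which (a)--(d) hold has probability at least $1-Ch$ for large $\ell$, with $C$ independent of $h$.

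Steps 3 to 6 are deterministic. They take place on $\Omega$, with $\ell$ large.

\paragraph{Step 3: nobody in $\Lambda_k$ is infected during $[t_1,t_2]$.}
Suppose that $w\in\Lambda_k$ is, and let $v$ be the last member of its chain infected before $t_1$. Each later member $v'$ satisfies $d_1(v',w)\leq2h\ell$. If $v'\in\Lambda_{(M+2)\ell}$, then \eqref{eq:low} gives
\[
|x_{v'}-x_w|\leq(2h+\eta)\ell/\kappa_1\leq\tfrac34\rho\ell .
\]
Following the chain backwards from $w$, one step at a time, we find that $v\in\Lambda_{\rho\ell}$.

Since $v$ is infectious at time $t_1$, \eqref{eq:comp} and (E3) give $t_1-r\leq\tau(v)<t_1$. The chain of $v$ is a $G_a$-path, and all seeds lie outside $\Lambda_{2\rho\ell}$. Both \eqref{eq:A} and \eqref{eq:B} therefore apply to $v$, and yield $|D(v)-(t_c-h)|\leq\eta+r/\ell<h$. This contradicts (c).

\paragraph{Step 4: nobody in $\Lambda_{(M+1)\ell}$ is infectious at time $T$.}
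Suppose that $w$ is. Then $\tau(w)\geq t_u(w)\geq T-r$, so $w$ is not an $(a,r)$-sink, by (b) and \eqref{eq:A}. Follow its chain backwards, and stop at the first individual $v$ which is a seed or is at distance $r$ from $w$. This portion of the chain lies in $\Lambda_r(x_w)$, so $t_u(v)\geq T-\Delta_r>t_2$. Hence $v$ is not a seed, and all infections along this portion occur in $(t_2,T]$. By (F2), it is a $G_a$-path. So $w$ is an $(a,r)$-sink, a contradiction.

\paragraph{Step 5: the reopening creates a firebreak.}
\emph{Let $w\in\Lambda_{(M+1)\ell}$ be a $(1,r)$-sink such that $|D(w)-t_c|\leq h/2$ and $\Lambda_{6r}(x_w)$ contains no seed. Then $t_u(w)\leq t_2$.}

Indeed, by \eqref{eq:B}, every $y\in\Lambda_{5r}(x_w)$ satisfies
\[
\tau(y)\geq\ell(t_c-\tfrac34h)-10\kappa_ar>t_1 .
\]
By \eqref{eq:comp}, nobody in this box is infected before $t_1$. By (E1), there is an $a$-hub $v_0\in\Lambda_r(x_w)$, and \eqref{eq:A} gives
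\[
t_u(v_0)\leq\ell(t_c+\tfrac34h)+2\kappa_ar\leq t_2-\Delta_r .
\]
This hub is a $(1,r)$-source. By (E2) with $b=1$, there is a $G_1$-path $v_0,\dots,v_n=w$ in $\Lambda_{5r}(x_w)$. We show by induction that
\[
t_u(v_j)\leq t_u(v_0)+L_{v_0}+\dots+L_{v_{j-1}} .
\]
If this holds for some $j<n$, the whole infectious period of $v_j$ lies in $[t_1,t_2]$, where $u=1$. So (F1) gives the bound for $j+1$. Taking $j=n$, we obtain $t_u(w)\leq t_2$.

\paragraph{Step 6: nobody in $\Lambda_k$ is infected after $T$.}
Suppose that $w\in\Lambda_k$ is, and let $v$ be the last member of its chain infected by time $T$. By Step~4, $v\notin\Lambda_{(M+1)\ell}$. Consider the polygonal line that goes from $0$ to $x_w$ and then backwards along the chain to $x_v$, and rescale it by $1/\ell$. By (a), it contains a point $\xi\in[-M,M]^2$ with $|D(\xi)-t_c|\leq h/4$.

Let $\rho'=\min(1/2,h/(8\kappa_a))$, so that $|D-t_c|\leq h/2$ within distance $\rho'$ of $\xi$. The chain from $v$ to $w$ starts at distance at least $\ell$ from $\ell\xi$, and passes within distance $k+1$ of this point. It thus visits at least $\rho'\ell/2$ towns within distance $\rho'\ell$ of $\ell\xi$. By (d), at most $(12r+1)^2\ln\ell=o(\ell)$ of these towns are within distance $6r$ of a seed. Take a member $w'$ of this part of the chain in one of the other towns. It is a $(1,r)$-sink, because it is reached from $v$. Step~5 gives $t_u(w')\leq t_2$. But $w'$ comes after $v$ in the chain, so $t_u(w')>T$, a contradiction.

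\paragraph{Step 7: conclusion.}
Assume that $\Omega$ holds and that $\cI_a(o)\subset\Lambda_k$. Suppose that $o$ is infected, and let $w$ be the first member of its chain which belongs to $\cI_a(o)$. By (c), $w$ is not a seed. Its infector is outside $\cI_a(o)$, and so has no arc to $w$ in $G_a$. By (F2), $w$ is infected at a time when $u=1$. This is excluded by Steps~3 and~6. Together with \eqref{eq:k}, this proves (i), after increasing $C$.

Infections from outside after time $T$ do not affect Steps~3 to~5, which concern $[0,T]$ only. The probability that one of them occurs in $\Lambda_{(M+1)\ell}$ is at most $I_1\#\Lambda_{(M+1)\ell}\leq C'I_1/I_0$. If none does, Step~6 still applies: for a chain which starts from an imported case, take this case as $v$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{th2}}

Proposition~\ref{prop} gives $S^*_{\infty,\alpha}\leq S^N_\perm(\alpha)$. Let $a\in(1/\cR_0,1)$ with $a\geq\alpha$, and let $N$ be large. Letting $h\to0$ in Theorem~\ref{th1} gives
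\[
\liminf_{I_0\to0}S^*_{\infty,\alpha}\geq S^N_\perm(a).
\]
If $\alpha\cR_0>1$, take $a=\alpha$ and use Proposition~\ref{prop}(ii). If $\alpha\cR_0\leq1$, let $N\to\infty$ and then $a\downarrow1/\cR_0$, so that $S_\perm(a)\to1$. \qed

\subsection{Proof of Theorem~\ref{th3}}

Let $W$ be the set of individuals who are susceptible at time $T$. By the Markov property, we may run the epidemic after $T$ with an independent copy of the data. Let $G_1'$ be the corresponding copy of $G_1$, and $G_1'[W]$ its restriction to $W$.

\paragraph{Step 1: the epidemic restarts wherever it can.}
We claim that
\begin{equation}\label{eq:ign}
1-S_\infty(u)\geq\PP\big(o\in W\text{ and $o$ has an infinite in-cluster in }G_1'[W]\big).
\end{equation}
Call a seed $v$ \emph{dormant} if $L_v>T$ and $v$ has no contact of age at most $T$. Each individual is a dormant seed with some probability $q>0$. Let $W^+$ consist of $W$ and of the dormant seeds that receive no effective contact during $[0,T]$.

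Members of $W^+$ make no contact during $[0,T]$. Changing finitely many of them from dormant seeds to non-seeds, or conversely, therefore leaves $W^+$ unchanged. It follows that, given $W^+$, its members are dormant seeds independently with probability $q/(q+1-I_0)$. Since $G_1'$ is independent of all this, almost surely every infinite in-cluster of $G_1'[W^+]$ contains a dormant seed. On the event in \eqref{eq:ign}, there is thus a path in $G_1'[W^+]$ from a dormant seed to $o$. The last dormant seed on this path is infectious at time $T$, and the subsequent members are susceptible. So $o$ is eventually infected, which proves \eqref{eq:ign}.

\paragraph{Step 2: weak or late lockdowns.}
Let $K,\delta,c_0$ be given by Lemma~\ref{le:core} at level $1$. Choose $a\in(1/\cR_0,1)$ and $k$ such that $z_k(a)<\delta$. In case (i) with $b\geq a$, Proposition~\ref{prop} gives $1-S_\infty(u)\geq(1-S_\perm(a))/2$ for large $N$. We may thus assume $b<a$ in case (i). In case (ii) we set $T_0=T$. In both cases, $u\leq a$ on $(T_0,T]$.

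Let $\gamma>0$ be a small absolute constant, to be fixed in Step~4, and let $n$ be a multiple of $K$ nearest to $\gamma\ell$. Set $c_N=\kappa_1\gamma/3$ and $c_1=c_1(1)$.

Suppose that $T_0>\kappa_1n/2$, which for large $\ell$ can happen only in case (i). By \eqref{eq:up} and (F1), w.h.p.\ the following implication holds: if $o$ is a $1$-hub and some $1$-hub of $\Lambda_{n/8}$ is a seed, then $o$ is infected before $T_0$. By the ergodic theorem, $\Lambda_{n/8}$ contains w.h.p.\ at least $c_1Nn^2/17$ such hubs. Seeds are independent of the data, so
\[
1-S_\infty(u)\geq c_1\big(1-e^{-c_1\gamma^2/17}\big)-o(1)
\]
as $I_0\to0$, uniformly in $u$. We assume from now on that $T_0\leq\kappa_1n/2$.

\paragraph{Step 3: regions left almost intact.}
Partition $\ZZ^2$ into \emph{boxes} of $n\times n$ towns, made of blocks. A box $B$ is \emph{quiet} if the set of individuals within distance $n$ of $B$ contains no seed, and contains no $G_1$-path of duration at most $\kappa_1n/2$ going from distance $n$ to $B$. Nobody in a quiet box is infected by time $T_0$. By \eqref{eq:low}, a box is quiet with a probability tending to $e^{-9\gamma^2}$ as $I_0\to0$.

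A block is \emph{sparse} if each of its towns has at most $\delta N$ inhabitants $w$ with $\#\cI_a(w)\geq k$. By \eqref{eq:GW}, this holds w.h.p.\ as $N\to\infty$. Suppose that all towns within distance $k$ of a sparse block lie in quiet boxes. By (F2), an inhabitant $w$ of the block who is infected by time $T$ ends a $G_a$-path coming from outside these boxes, and so $\#\cI_a(w)\geq k$. The block is therefore full with respect to $W$.

Now condition on the original data and on the seeds, and apply Lemma~\ref{le:core} to $W$ and the new data. The events ``$Q$ is good, or one of the five blocks involved is not full'' have a fixed range of dependence. Their probabilities tend to $1$ as $N\to\infty$, uniformly in $W$. By (R1), their indicators can be coupled above independent Bernoulli variables $\zeta_Q$, whose parameter is deterministic and tends to $1$ with $N$. The field $\zeta$ is then independent of the original data and of the seeds.

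Call $Q$ \emph{usable} if $\zeta_Q=1$ and if $Q$ and the four adjacent blocks are sparse. The range of dependence of usable blocks does not depend on $N$, and their probability tends to $1$. So (R1) applies to them when $N$ is large, uniformly in $I_0$ and $u$.

\paragraph{Step 4: these regions percolate.}
Call a box \emph{open} if the $5\times5$ boxes centred on it are quiet, and if each row and each column of the $3\times3$ boxes centred on it is crossed lengthwise by usable blocks. When $n$ is large, Step~3 shows that all usable blocks in these $3\times3$ boxes are good. The range of dependence of open boxes is an absolute number of boxes. A box is open with probability at least $1-225\gamma^2-o(1)$ as $I_0\to0$. By (R1), we can fix $\gamma$ so that, for small $I_0$, the box of $o$ lies in an infinite open cluster with probability at least $3/4$.

On this event, the crossings form an infinite connected set of good blocks, which contains a circuit around the box of $o$ inside the eight surrounding boxes. With probability at least $3/4$, an infinite path of usable blocks starts from the block of $o$, and such a path must meet the circuit. So, with probability at least $1/2$, the block of $o$ lies in an infinite good cluster. At least $c_0N$ inhabitants of the town $0$ then have an infinite in-cluster in $G_1'[W]$. By exchangeability and \eqref{eq:ign},
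\[
1-S_\infty(u)\geq c_0/2 .
\]
The three lower bounds obtained in Steps~2 and~4 are independent of $N$, and the thresholds on $N$ and $I_0$ do not depend on $u$. This completes the proof. \qed

\section{Numerical illustration}\label{se4}

Table~\ref{tab} compares the limit \eqref{eq:old} with that of Theorem~\ref{th2} for $\cR_0=2.9$, the value used in \cite{BDPV}. The level $\alpha=0.231$ is the one associated there with the French lockdown of spring 2020. The planar value is strictly larger precisely when $\alpha<\ln\cR_0/(\cR_0-1)\approx0.56$. The entries are limits computed from the equation defining $S_\perm$. They are not simulations, and they give no information on the speed of convergence.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|}
\hline
$\alpha$ & 0.231 & 0.4 & 0.5 & 0.7 & 1\\
\hline
Homogeneous mixing: $\min\{S_\herd,S_\perm(\alpha)\}$ & 0.34 & 0.34 & 0.34 & 0.20 & 0.067\\
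\hline
Planar lattice of towns: $S_\perm(\alpha)$ & 1 & 0.74 & 0.45 & 0.20 & 0.067\\
\hline
\end{tabular}
\caption{Largest proportion that temporary distancing can leave uninfected, in the limit $I_0\to0$ (followed by $N\to\infty$ in the last row). The last column corresponds to no intervention.\label{tab}}
\end{table}

\end{document}
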